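# THE THRESHOLD SELECTED BY THE DISCREPANCY METHOD FOR EXTREMAL INDEX ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrepancy method of Markovich and Rodionov accepts a threshold if a Cramér–von Mises–Smirnov statistic of the $k$ largest of the $L$ inter-exceedance times is at most $\delta$. We determine the lowest accepted threshold for a class of geometrically mixing processes. It is governed by the fact that inter-exceedance times are integers, and not by the bias of the estimator. For $k=\lfloor L^\gamma\rfloor$, $\gamma<1$, its exceedance probability $\hat p$ satisfies $\theta\hat p\sqrt k\to6\sqrt\delta$, where $\theta$ is the extremal index. For the recommended choice $k=\lfloor\hat\theta L\rfloor$ we have $\hat p=n^{-1/3+o_P(1)}$. Under a regularity condition, $n^{1/3}\hat p$ then converges in law to a last passage time of a Gaussian field. The error of the resulting intervals estimator follows. It can vanish arbitrarily slowly, even for 1-dependent sequences.

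**Keywords:** Threshold selection; Discrepancy method; Extremal index; Inter-exceedance times; Cube-root asymptotics

## 1 Introduction

Let $X_1,\dots,X_n$ be observations of a stationary sequence with continuous distribution function $F=1-\overline F$. The sequence has extremal index $\theta\in(0,1]$ if $P\{\max_{t\le n}X_t\le u_n\}\to e^{-\theta y}$ whenever $n\overline F(u_n)\to y\in(0,\infty)$ (Leadbetter et al. 1983). We call $p=\overline F(u)$ the *level* of a threshold $u$.

Suppose that $u$ is exceeded at times $S_1<\dots<S_N$. Put $L=N-1$ and $T_i=S_{i+1}-S_i$, with order statistics $T_{1,L}\le\dots\le T_{L,L}$. When $\max T_i>2$, the intervals estimator of Ferro and Segers (2003) is
$$\hat\theta=\hat\theta(u)=\min\Big\{1,\ \frac{2\big(\sum_i(T_i-1)\big)^2}{L\sum_i(T_i-1)(T_i-2)}\Big\}.$$
Its asymptotic normality was studied by Robert (2009). An automatic threshold choice based on the misspecification test of Süveges and Davison (2010) is due to Fukutome et al. (2015). Belzile and Davison (2026) review the field.

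Markovich and Rodionov (2020), hereafter MR, adapted the discrepancy method of Vapnik et al. (1992) to this problem. We use the numbering of their arXiv version. With $\hat\lambda=\hat\theta N/n$ and $1\le k<L$, their statistic is
$$\widetilde\omega^2=\sum_{i=0}^{k-1}\Big(e^{-\hat\lambda(T_{L-i,L}-T_{L-k,L})}-\frac{i+0.5}{k}\Big)^2+\frac1{12k}.\tag{1.1}$$
They compare it with $\delta=0.05$ or $\delta=1.49$. They take $k$ close to $\sqrt L$, $(\ln L)^2$ or $\hat\theta L$, and recommend the last choice.

Fix $\delta>0$ and $p_0\in(0,1/2)$, and define
$$u_{\min}=\min\{u:\ N\le p_0n,\ \widetilde\omega^2\le\delta\},\qquad \hat p=\overline F(u_{\min}),$$
with $\hat p=0$ if the set is empty. As $u$ increases, $u_{\min}$ is the first point at which the statistic falls to $\delta$ or below. So it is also the lowest solution of the discrepancy equation, understood as a crossing. The value $\hat\theta(u_{\min})$ is the estimator $\hat\theta_2$ of MR, with their grid replaced by all thresholds.

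Our question is: *which threshold does this rule select?* The theory in MR assumes that the largest normalized inter-exceedance times are already close to exponential order statistics with the limiting rate $\theta$ (their condition (3.4)). It therefore does not locate $u_{\min}$, and neither does a null limit law at a prescribed threshold.

One would expect the rule to stop where the bias becomes visible. We show that it stops where the rounding of time to integers becomes visible. For $k=o(L)$ as in Theorem 1, rounding asymptotically uses up the whole allowance $\delta$. For $k=\lfloor\hat\theta L\rfloor$ the selected level remains random in the limit.

We know of no earlier result that locates this threshold. The closest work is by Drees et al. (2020), who analyse the threshold minimizing a Kolmogorov–Smirnov distance for i.i.d. Pareto tails. Eggermont and LaRiccia (1996) study the bandwidth given by a discrepancy principle in density estimation. Our Lemma 6 is a variant for mixing sequences of the geometric approximations of Haiman (1999) and Amărioarei (2012) for 1-dependent sequences. Its first step is the induction familiar from the Lovász local lemma. At a single level, the Gaussian field of Section 3.2 reduces to a classical spacings process (cf. Pyke 1965).

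Section 2 collects the tools. Section 3 states the results and their consequences for the choice of $k$. Section 4 treats examples, and Section 5 contains the proofs.

## 2 Auxiliary mathematical results

Let $\alpha(j)$ be the strong mixing coefficient between $\sigma(X_t,\,t\le0)$ and $\sigma(X_t,\,t>j)$. We write $\|\cdot\|_d$ for the $L^d$ norm, with $d$ even. The positive constants $c,C$ may change from line to line.

**Lemma 1** (Volkonskii and Rozanov 1959). *If $Y_1,\dots,Y_J$ are bounded by 1 in modulus and depend on time intervals at mutual distances greater than $j$, then $|E\prod Y_i-\prod EY_i|\le16J\alpha(j)$.*

**Lemma 2** (Rosenthal 1970). *For independent centred $Y_i$ with $|Y_i|\le M$, we have $\|\sum Y_i\|_d\le C_d\{M+(\sum EY_i^2)^{1/2}\}$.*

**Lemma 3** (Kolmogorov's criterion; Revuz and Yor 1999, Theorem I.2.1). *Let a field on a finite rectangular grid in a fixed rectangle of $\mathbb R^2$ satisfy $\|Y(z)-Y(z')\|_d\le A|z-z'|^c$, where $c\le1$ and $cd>4$. Then its Hölder seminorm of order $c/2$ has $L^d$ norm at most $CA$, with $C$ independent of the grid.*

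The grid version follows from the usual one by bilinear interpolation.

**Lemma 4** (Bogachev 1998; Maruyama 1949). *For a centred Gaussian law on a separable Banach space, the Cameron–Martin space is dense in the support, and shifts by its elements preserve null sets. The support is the whole space if every non-zero continuous linear functional has positive variance. A stationary Gaussian sequence whose cross-covariances tend to zero is ergodic.*

## 3 Main results: the lowest accepted threshold

We use two conditions.

**(C1)** The sequence is strictly stationary, $F$ is continuous, the extremal index $\theta\in(0,1]$ exists, and $\alpha(j)\le Ce^{-cj}$.

**(C2)** The sum $\sum_{j\ge1}j\,|P\{X_j>u\mid X_0>u\}-p|$ stays bounded as $p=\overline F(u)\to0$.

For $m$-dependent sequences, the mixing bound and (C2) are automatic.

Let $T$ be the time to the next exceedance at level $p$, given an exceedance at time 0. The population value of the intervals estimator is
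$$\theta(p)=\min\Big\{1,\ \frac{2(ET-1)^2}{E(T-1)(T-2)}\Big\}.$$
No rate is assumed for the bias $\theta(p)-\theta$.

Put $G(x)=\#\{i:T_i>x\}$ and $t^*=T_{L-k,L}=\min\{x:G(x)\le k\}$. We start from a deterministic identity, whose first term is a grouping correction of Sheppard's type.

**Lemma 5.** *Let $z=e^{-\hat\lambda}$, $w_j=z^j-z^{j+1}$ and $\mu_j=(z^j+z^{j+1})/2$. Then*
$$\widetilde\omega^2=k\,\phi(\hat\lambda)+\frac1k\sum_{j\ge0}w_j\{G(t^*+j)-k\mu_j\}^2,\qquad \phi(\hat\lambda)=\frac{(1-z)^2}{12(1+z+z^2)}.\tag{3.1}$$
*The function $\phi$ is increasing, and $\phi(\lambda)\sim\lambda^2/36$ as $\lambda\to0$.*

### 3.1 The selected threshold for $k=o(L)$

**Theorem 1.** *Assume (C1), (C2) and one of the following.*

*(a) $k=\lfloor L^\gamma\rfloor$ with $0<\gamma<1$, and either $\theta<1$ or the sequence is $m$-dependent. Put $\nu_n=(36\delta\,\theta^{-2}n^{-\gamma})^{1/(2+\gamma)}$.*

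*(b) $k=\lfloor(\ln L)^2\rfloor$ and the sequence is $m$-dependent. Put $\nu_n=6\sqrt\delta/(\theta\ln n)$.*

*Then $\hat p/\nu_n\to1$ in probability. With $k$ evaluated at $u_{\min}$,*
$$\theta\,\hat p\,\sqrt k\ \xrightarrow{P}\ 6\sqrt\delta,\qquad \hat\theta(u_{\min})=\theta(\hat p)+o_P(\nu_n).$$

**Remark 1.** At any prescribed level of order $\nu_n$, the second term of (3.1) is of order one and depends on the process. It nevertheless does not affect the limit. Levels in any fixed ratio give asymptotically independent trials, and at some of them the noise almost cancels the systematic part. This is a small-ball effect, so the convergence should be expected to be slow. No rate is claimed.

### 3.2 The selected threshold for $k=\lfloor\hat\theta L\rfloor$

Short inter-exceedance times now matter. They enter through
$$\kappa(p)=\theta^{-1}E[T;\,T\le p^{-1/4}],\qquad c_x(p)=\frac{P\{T>x\}-\theta(p)}{\theta^2p},\quad x=0,1,\dots$$
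The first quantity is the mean duration of a cluster.

Let $\Gamma(s,y)$, $s>0$, $y\ge0$, be the continuous centred Gaussian field whose integrals $V(s,y)=\int_y^\infty\Gamma(s,v)\,dv$ satisfy
$$E\,V(s,y)V(s',y')=e^{-sy-s'y'}\int_{\mathbb R}\Big(e^{\min(s,s')\,|[0,y]\cap[w,w+y']|}-1\Big)dw.\tag{3.2}$$
Its existence is part of the proof. Define
$$\Xi(s)=s^2\int_0^\infty y\,\Gamma(s,y)\,dy,\qquad R(s,y)=\Gamma(s,y)+\Xi(s)(1-sy)e^{-sy}.$$

**Theorem 2.** *Assume (C1), (C2) and $\theta<1$. Let $k=\min\{\lfloor\hat\theta L\rfloor,L-1\}$, $\hat s=\theta n^{1/3}\hat p$ and $s_0=(36\delta)^{1/3}$.*

*(i) For every $\varepsilon>0$, $P\{n^{-\varepsilon}\le\hat s\le s_0+\varepsilon\}\to1$.*

*(ii) Suppose that $\limsup_{p\to0}c_x(p)<\infty$ for some $x$, as is the case for every $m$-dependent sequence. Then $1/\hat s=O_P(1)$ and $\hat\theta(u_{\min})=\theta(\hat p)+O_P(n^{-1/3})$.*

*(iii) Suppose that $\kappa(p)\to\kappa$ and $c_x(p)\to c_x\in(-\infty,\infty]$ for every $x$, and that the finite $c_x$ decrease strictly to $-\infty$. Put $t(s)=\min\{x:R(s,0)+s^2c_x\le0\}$ and*
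$$\Psi_x(s)=\frac{s^3}{36}+\int_0^\infty e^{-sy}\Big\{R(s,y)+s^2e^{-sy}\Big[\Big(\frac2\theta-\kappa-\frac32\Big)(1-sy)-\kappa-x\Big]\Big\}^2dy.$$
*Then*
$$\hat s\ \xrightarrow{d}\ \tau=\sup\{s>0:\Psi_{t(s)}(s)\le\delta\}.$$
*The limit is non-degenerate: $0<\tau<s_0$ almost surely, and $P\{\tau>s\}>0$ for every $s<s_0$.*

### 3.3 The choice of $k$

**Corollary 1.** *Let $\theta(p)-\theta\sim b_0p^\rho$ with $b_0\ne0$ and $0<\rho\le1$.*

*(i) In the setting of Theorem 1, $\nu_n^{-\rho}\{\hat\theta(u_{\min})-\theta\}\xrightarrow{P}b_0$.*

*(ii) In the setting of Theorem 2(iii) with $\rho<1$, $n^{\rho/3}\{\hat\theta(u_{\min})-\theta\}\xrightarrow{d}b_0(\tau/\theta)^\rho$.*

*(iii) In the setting of Theorem 2(ii) with $\rho=1$, $\hat\theta(u_{\min})-\theta=O_P(n^{-1/3})$.*

The corollary follows by substituting $\hat p$ into $\theta(p)$. For comparison, by (5.9) below the level $n^{-1/(2\rho+1)}$ gives the error $O_P(n^{\varepsilon-\rho/(2\rho+1)})$ for every $\varepsilon>0$. The recommended $k$ matches this exponent when $\rho=1$ and loses a power of $n$ when $\rho<1$. The choice $k=\lfloor\sqrt L\rfloor$ gives the rate $n^{-\rho/5}$, and $k=\lfloor(\ln L)^2\rfloor$ gives $(\ln n)^{-\rho}$.

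**Remark 2.** In Corollary 1(i) the error has exact order $k^{-\rho/2}$. So for $\rho<1$ the rate $k^{-1/2+\varepsilon}$ of Corollary 1 in MR fails at $u_{\min}$. That corollary rests on their condition (3.4), which therefore cannot be dropped.

## 4 Examples

### 4.1 Models

Under (C1), condition (C2) follows from
$$P\{X_j>u\mid X_0>u\}\le C(e^{-cj}+p^c).$$
Indeed, use this bound for $j\le C\ln(1/p)$ and the mixing bound for larger $j$.

For the ARMAX and Cauchy AR(1) models of MR the displayed bound holds, since $X_j$ is the maximum or the sum of $a^jX_0$ and an independent variable with a smaller tail. For their GARCH(1,1) model it follows from Markov's inequality for $X_j^2$ given the past, together with the power tails established by Mikosch and Stărică (2000). Their moving maxima and MA(2) models are $m$-dependent. Their AR(1) models with discrete noise are not strongly mixing (cf. Andrews 1984) and are not covered.

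Suppose that $P\{X_1,\dots,X_x\le u\}=(1-p)(1-h)^{x-1}$ for $x\ge1$, with $h\sim\theta p$ and $\theta<1$. Direct calculation gives, for small $p$,
$$\theta(p)=\frac{(1-p)h}{p(1-h)},\qquad P\{T>x\}=\theta(p)(1-h)^x\quad(x\ge1).$$
So Theorem 2(iii) applies with $\kappa=1/\theta-1$, $c_0=\infty$ and $c_x=-x$ for $x\ge1$. The law of $\tau$ then depends on $\theta$ and $\delta$ only. Two families have this form.

*ARMAX processes and moving maxima with decreasing weights.* Here $1-h=(1-p)^\theta$, so $\theta(p)-\theta\sim-\theta(1-\theta)p/2$. In the setting of Theorem 1,
$$\sqrt k\,\{\hat\theta(u_{\min})-\theta\}\xrightarrow{P}-3(1-\theta)\sqrt\delta .$$

*A 1-dependent family.* Let $X_t=\max(Y_t,Z_t,Z_{t-1})$, where all $Y_t,Z_t$ are independent and
$$P\{Y_t\le1/v\}=e^{-v},\qquad P\{Z_t\le1/v\}=e^{-v-v\psi(v)},\qquad v>0.$$
Here $\psi$ is continuous and increasing, with $\psi(0)=0$. Then $1-p=e^{-3v-2v\psi(v)}$ and $1-h=e^{-2v-v\psi(v)}$. Hence $\theta=2/3$ and
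$$\theta(p)-\theta=-\frac{\psi(v)}{9+6\psi(v)}+O(p),\qquad v\sim p/3.$$
The limits in Theorems 1 and 2 are the same for every $\psi$. The choice $\psi(v)=v^\rho$ realizes each $\rho<1$ in Corollary 1. A slowly vanishing $\psi$ makes the error vanish arbitrarily slowly.

### 4.2 Conclusions and practical recommendations

Choosing $k$ amounts to choosing the order of the threshold in advance. Acceptance of a threshold is not evidence that the bias is small. Of the three rules in MR, $k=\lfloor\hat\theta L\rfloor$ gives the best rate in Corollary 1, in agreement with their recommendation. By Lemma 8, a fixed grid of quantiles eventually contains no accepted threshold, so the grid must move with $n$.

We report no new simulations, but the tables of MR allow one check. For $n=10^5$ and $k=\lfloor(\ln L)^2\rfloor$, the term $k\phi(\hat\lambda)$ is below $0.03$ on their whole grid. With $\delta=1.49$ one thus expects the rule to return the end point $p=0.1$, with absolute bias about $\theta(1-\theta)/20$. For their four moving maxima and ARMAX models (reading the weight $0.008$ as $0.08$), this gives $0.0125$, $0.0080$, $0.0094$, $0.0094$. Their Table 8 reports $0.0126$, $0.0078$, $0.0095$, $0.0096$ for $\hat\theta_2^*$.

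The $K$-gaps version of the method and the average over all accepted thresholds are not treated here.

## 5 Proofs

### 5.1 Proof of Lemma 5

Let $F_k$ be the empirical distribution function of the $k$ exponentials in (1.1). The identity $\widetilde\omega^2=k\int_0^1(F_k(v)-v)^2dv$ is algebraic and allows ties. On $[z^{j+1},z^j)$ we have $F_k=G(t^*+j)/k$. The integral over this interval is therefore $w_j\{G(t^*+j)/k-\mu_j\}^2+w_j^3/12$. Finally, $\sum_jw_j^3=(1-z)^3/(1-z^3)$. ∎

### 5.2 Preliminary estimates

Put $U_t=\overline F(X_t)$. Almost surely, the exceedances at level $p$ are the times with $U_t<p$.

Let $\nu=\nu(n)\to0$ with $\nu\ge n^{c-1}$. All estimates are uniform in $p\in[a\nu,b\nu]$, for fixed $0<a<b$. For an $m$-dependent sequence, $m\ge1$ is fixed. Otherwise we assume $\theta<1$ and $\nu\le n^{-c}$, and we put $m=\lceil\ln^3n\rceil$. In both cases $m^A\nu\to0$ for every $A$. Set
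$$r=7m,\qquad \ell=\lceil\nu^{-1}\ln^2n\rceil,\qquad\alpha=\alpha(m).$$
A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Define
$$q_x=P\{U_1,\dots,U_x\ge p\},\qquad g_x=q_x-q_{x+1}=pP\{T>x\},\qquad h_x=g_x/q_x.$$

**Lemma 6.** *The sum $\sum_{x\ge\ell}q_x$ is negligible, and there is $h\sim\theta p$ such that*
$$h_x=h+o(p^2),\qquad r\le x\le\ell,\tag{5.1}$$
$$q_r=1-(r+\kappa(p))h+o(p),\tag{5.2}$$
$$p\,\theta(p)=h(1+\beta(p)h).\tag{5.3}$$
*Here $\kappa(p)$ and $\beta(p)$ are bounded. If $\theta<1$, then $\beta(p)=\kappa(p)+2-2/\theta+o(1)$.*

*Proof.* We first show that $h_x\le2p$ for $x\le\ell$. Suppose this holds below $x$. Then $q_x\ge e^{-C\ln^2n}$, so $\alpha/q_x$ is negligible. Also $q_{x-i}/q_x=1+O(ip)$ for $i\le\min(x,r)$. Since $g_x\le pq_{(x-m)_+}+\alpha$, the bound holds at $x$.

Let $O(i,j]$ be the event that $(i,j]$ contains no exceedance, and put $A_j=\{U_j<p\}\cap O(j,j+m]$. For $5m\le x\le\ell$, decompose according to the last exceedance in $(m,2m]$:
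$$g_x=P(A_0\cap O(2m,x])-\sum_{j=m+1}^{2m}P(A_0\cap A_j\cap O(j+m,x]).$$
In the $j$th term, replace $O(j+m,x]$ by $O(j+2m,x]$. The added event requires exceedances at $0$, at $j$ and at a point of $(j+m,j+2m]$, and none in $(5m,x]$. Its probability is at most $m(p^3q_{x-5m}+3\alpha)$.

Now factorize across the gaps and divide by $q_x$. With $\Sigma=\sum_jP(A_0\cap A_j)=O(mp^2)$, we obtain
$$h_x=g_m\,q_{x-2m}/q_x-\Sigma+O(m^2p^3).$$
Hence $h_x=g_m+O(mp^2)$ for $x\ge5m$. For $x\ge r$ it follows that
$$q_{x-2m}/q_x=\prod_{i=x-2m}^{x-1}(1-h_i)^{-1}=1+2mg_m+O(m^2p^2).$$
This proves (5.1) with $h=g_m(1+2mg_m)-\Sigma$. The definition of $\theta$ gives $q_{\lfloor1/p\rfloor}\to e^{-\theta}$, so $h\sim\theta p$.

In particular $q_\ell$ is negligible. For $x>n^2$, Lemma 1 applied to alternate blocks gives $q_x\le q_\ell^{\lfloor\sqrt x/2\rfloor}+16\sqrt x\,\alpha(\lfloor\sqrt x\rfloor)$. Thus $\sum_{x\ge\ell}q_x$ is negligible.

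By (C2), $\kappa(p)$ is bounded. Since $P\{T=j\}\le p+\alpha/p$ for $j>m$, we have $E[T;T\le r]=\theta\kappa(p)+o(1)$. Now (5.2) follows from
$$1-q_r=rg_r+pE[T;T\le r],\qquad g_r=h+O(mp^2).$$
Relations (5.1) and (5.2) give
$$\sum_{x\ge2}q_x=r-2+q_r/h+o(1)=1/h-\kappa(p)-2+o(1).$$
Also $pET=1$ and $pE(T-1)(T-2)=2\sum_{x\ge2}q_x$. Therefore $p\theta(p)=\min\{p,(1-p)^2/\sum_{x\ge2}q_x\}$. If $\theta<1$, the second entry is the smaller one, and (5.3) follows. If $\theta=1$, then $m$ is fixed and $h\le p+O(p^2)$, so the minimum is still $h+O(p^2)$. ∎

Lemma 6 gives $c_r(p)=O(m)$, which proves the claim about $m$-dependent sequences in Theorem 2(ii). It also gives, uniformly in $r\le x\le\ell/2$ and $j\ge0$,
$$g_{x+j}=g_x\{e^{-hj}(1-h^2j/2)+o(p)\}.\tag{5.4}$$

**Fluctuations.** Let $\eta_t$ be a function of $(U_t,\dots,U_{t+B})$, the same for all $t$, where $m\le B\le n$. Suppose that $Y=\sum_{t=1}^B|\eta_t|\le M$, with $M\ge1$. Cut $[1,n]$ into blocks of length $B$. The centred sum of the $\eta_t$ over any $J$ of these blocks has $L^d$ norm at most
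$$C_d\big(M+\sqrt{J\,EY^2}\big).\tag{5.5}$$
To see this, split the blocks according to their index modulo 3 and expand the $d$th power within each class. By Lemma 1, the moment differs from that for independent blocks by at most $C_d(nM)^d\alpha$. Then apply Lemma 2.

Put $\xi_t(p,x)=\mathbf 1\{U_t<p,\ U_{t+1},\dots,U_{t+x}\ge p\}$. Let $D_p(x)=\sum_{t=1}^n(\xi_t(p,x)-g_x)$ for $x\le\ell$, and $D_p(x)=0$ for $x>\ell$. Except on an event of negligible probability, $[1,2n]$ contains no run of $\ell$ non-exceedances at level $a\nu$. Then
$$G(x)=ng_x+D_p(x)+O(1)\quad\text{for all }x.$$

Among any $x+1$ consecutive $\xi_t(p,x)$, at most one is non-zero. A change of level from $p$ to $p'$ affects a block of length $x$ only if one of $2x$ variables $U_t$ lies between $p$ and $p'$. So (5.5) gives, for $m\le x\le x'\le\min(2x,\ell)$,
$$\begin{aligned}\|D_p(x)\|_d&\le C\big(1+\sqrt{ng_x}\big),\\ \|D_p(x)-D_p(x')\|_d&\le C\big(1+\sqrt{n(g_x-g_{x'})}\big),\\ \|D_p(x)-D_{p'}(x)\|_d&\le C\big(1+\sqrt{n|p-p'|}\big).\end{aligned}\tag{5.6}$$

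By (5.5), the number of $U_t$, $t\le2n$, in a cell of the grid $n^{-1}\mathbb Z$ has $L^d$ norm $O(m)$. Each new exceedance changes $\sum_t\xi_t(p,x)$ by at most one. Hence the largest oscillation of $D_p(x)$ within a cell, over all cells and all $x$, has $L^d$ norm $O(n^\varepsilon)$ for every $\varepsilon>0$.

At the grid points, apply (5.5) with $M=O(m)$ and large $d$, and take a union bound. With probability tending to one, for all $p\in[a\nu,b\nu]$,
$$\max_x|D_p(x)|\le n^\varepsilon\sqrt{n\nu},\qquad |D_p(x)-D_p(r)|\le n^\varepsilon\big(1+\sqrt{n|g_x-g_r|}\big)\quad(x\text{ fixed}).\tag{5.7}$$

**The estimator.** Let $Q=\frac12\sum_i(T_i-1)(T_i-2)=\sum_{x\ge1}(x-1)G(x)$. Then
$$\hat\lambda=\min\Big\{\frac Nn,\ \frac{N(S_N-S_1-L)^2}{LnQ}\Big\},\qquad Q=n\sum_{x\ge2}q_x+\sum_{x\ge1}(x-1)D_p(x)+O(\ell^2).\tag{5.8}$$
Here $N=np+D_p(0)$ and $S_N-S_1=n+O(\ell)$. By (5.7), uniformly in $p$,
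$$\frac N{np},\quad\frac{\hat\lambda}{p\theta(p)},\quad\frac{\hat\theta}{\theta(p)}\quad\text{are all}\quad1+O_P\big(n^\varepsilon(n\nu)^{-1/2}\big).\tag{5.9}$$

**Lemma 7.** *Let $K\to\infty$. Consider finitely many pairs $(p_i,x_i)$, where the $x_i\in[m,\ell]$ are all of the same order and $ng_{x_i}(p_i)=O(K)$. If the covariances of the variables $K^{-1/2}D_{p_i}(x_i)$ converge, then these variables are asymptotically jointly normal.*

*Proof.* Take a linear combination and blocks of length $B=\max x_i$. The block sums are bounded, and $EY^2=O(BK/n)$. Alternately keep $\lceil K^{1/4}\rceil$ blocks and discard two. By (5.5), the discarded part has $L^2$ norm $O(K^{3/8})$. By Lemma 1, replacing the retained groups by independent copies changes the characteristic function and the variance negligibly. Each group sum is $O(K^{1/4})$, so Lindeberg's theorem applies. ∎

**Lemma 8.** *Let $\nu=\nu_n$ in Theorem 1 and $\nu=s_0n^{-1/3}/\theta$ in Theorem 2. Then $P\{\hat p\le(1+\varepsilon)\nu\}\to1$ for every $\varepsilon\in(0,1)$.*

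*Proof.* Fix $s>1$. Consider any level $p\ge s\nu$ at which $N\le p_0n$. There $S_N-S_1\ge n-2\ell$, and $\max T_i>2$ because $p_0<1/2$.

The number $Q$ counts the intervals of two or more non-exceedances lying between $S_1$ and $S_N$. Hence $Q(p)\le Q(s\nu)+\ell^2$. By (5.7) and (5.8), uniformly over these levels,
$$\hat\lambda\ge(1-o_P(1))(1-N/n)^2\,\theta s\nu.$$
For $(1+\varepsilon)\nu\le p\le8\nu$ we have $N/n\to0$, and we take $s=1+\varepsilon$. For $p>8\nu$ we take $s=8$. With probability tending to one, $\hat\lambda\ge(1+\varepsilon/2)\theta\nu$ at all these levels.

Moreover $k\ge(1-o_P(1))\,36\delta/(\theta\nu)^2$. In Theorem 1 this follows from $L\ge n\nu$, and in Theorem 2 from $k\ge n\hat\lambda-2$. Thus $k\phi(\hat\lambda)>\delta$, and Lemma 5 excludes all these levels. ∎

### 5.3 Proof of Theorem 1

Take $\nu=\nu_n$, and put $\gamma=0$ in case (b). In both cases $n\nu^3\ge n^c$, so the error in (5.9) is $o_P(\nu)$. By Lemma 8 and (5.9), it suffices to prove that $P\{\hat p\ge(1-2\varepsilon)\nu\}\to1$ for each $\varepsilon\in(0,1/4)$.

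**Step 1. One level.** Let $p=s\nu$ with $s\in[1-2\varepsilon,1-\varepsilon]$. Put $K=(np)^\gamma$ in case (a) and $K=\ln^2(np)$ in case (b). Then
$$k=K(1+o_P(\nu)),\qquad\hat\lambda=h(1+\beta(p)h+o_P(\nu)),\qquad h\sqrt K\to A=6\sqrt\delta\,s^{1+\gamma/2}.$$
Let $x_0$ be the least $x$ with $ng_x\le K$. By Lemma 6, $hx_0\sim\ln(n\nu^3)$, and $ng_{x_0}=K(1-\zeta_nh)$ with $0\le\zeta_n\le1+o(1)$. It is enough to argue along subsequences on which $\zeta_n\to\zeta$ and $\beta(p)\to\beta$.

With $y=hj$, we have from (5.4), uniformly in $j\ge-1$,
$$\begin{aligned}ng_{x_0+j}&=Ke^{-y}\{1-h(\zeta+y/2)\}+o(\sqrt K),\\ k\mu_j&=Ke^{-y}\{1-h(1/2+\beta y)\}+o_P(\sqrt K).\end{aligned}$$
Define
$$Z_n(y)=K^{-1/2}D_p(x_0+\lfloor y/h\rfloor),\qquad f(y)=Ae^{-y}\{\zeta-1/2+(1/2-\beta)y\}.$$
By (5.6), $EZ_n(y)^2\le C$. Also $E(Z_n(y)-Z_n(y'))^2\le C|y-y'|+o(1)$ on bounded intervals. Up to terms that are $o_P(1)$ uniformly in $j\ge0$,
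$$\begin{aligned}K^{-1/2}\{G(x_0+j)-k\mu_j\}&=Z_n(hj)-f(hj),\\ K^{-1/2}\{G(x_0)-k\}&=Z_n(0)-f(0)-A/2,\\ K^{-1/2}\{G(x_0-1)-k\}&=Z_n(0)-f(0)+A/2.\end{aligned}$$
Fix $\eta>0$ such that $\eta<A/3$ for all the admissible $s$ and $\eta^2<\delta\varepsilon/2$. Suppose that
$$|Z_n(0)-f(0)|<\eta,\qquad\int_0^\infty e^{-y}(Z_n(y)-f(y))^2dy<\eta^2.\tag{5.10}$$
Outside an event of vanishing probability, we then have $G(x_0)\le k<G(x_0-1)$, that is, $t^*=x_0$. The weights $w_j$ are at most $2he^{-hj/2}$, and they are equivalent to $he^{-hj}$ for bounded $hj$. Since $A^2/36\le\delta(1-\varepsilon)$, Lemma 5 gives
$$\widetilde\omega^2\le A^2/36+\eta^2+o_P(1)\le\delta(1-\varepsilon/2)+o_P(1).$$
So the level $p$ is accepted on (5.10), apart from an event of vanishing probability.

**Step 2. Covariances.** First take one level, and $x,x'=x_0+O(1/\nu)$. In $\operatorname{Cov}(D_p(x),D_p(x'))$ the diagonal terms contribute $ng_{\max(x,x')}(1+o(1))$.

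If $t<t'$ and $\xi_t(p,x)\xi_{t'}(p,x')=1$, then $t'>t+x$. Shortening the first run by $m$ bounds the probability by $g_{x-m}g_{x'}+\alpha=O(K^2/n^2)$. Thus the non-zero lags up to $3x_0$ contribute $O(x_0K^2/n)=o(K)$. Larger lags are negligible. Hence
$$\operatorname{Cov}(Z_n(y),Z_n(y'))\to e^{-\max(y,y')}.$$

Now take two levels $p=s\nu<p'=s'\nu$, with $x=x_0(p)+O(1/\nu)$ and $x'=x_0(p')+O(1/\nu)$. Then $x/x'\to s'/s>1$. Partition $\mathbb Z$ into intervals of length $x''=\lfloor(x-x')/5\rfloor$. Every run of length $x$ contains one of these intervals that is disjoint from $[-m,x'+m]$. Only $O(1)$ intervals meet $[-2x,3x]$, and $\sum_{|t|\le2x}\xi_t(p,x)$ is bounded. Therefore
$$\sum_{|t|\le2x}E\,\xi_0(p',x')\xi_t(p,x)\le C\{g_{x'}(p')\,q_{x''}(p)+\alpha\}=o(K/n),$$
because $px''\to\infty$. Products of means and larger lags are treated as before. The covariance between the two levels is $o(K)$.

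**Step 3. Many levels.** Choose $I$ distinct values of $s$ in $[1-2\varepsilon,1-\varepsilon]$. By Step 2 and Lemma 7, the corresponding processes $Z_n$ converge in finite-dimensional distributions to independent copies of $\mathcal B(e^{-y})$, where $\mathcal B$ is a Wiener process. The second-moment bounds of Step 1 allow the integrals in (5.10) to be approximated by finite Riemann sums. So these integrals converge jointly as well.

As functions of $v=e^{-y}$, the possible $f$ lie in a compact subset of $\{f\in C[0,1]:f(0)=0\}$ that does not depend on $I$. Wiener measure has full support in this space. By compactness,
$$\pi=\inf_fP\Big\{\sup_{y\ge0}|\mathcal B(e^{-y})-f(y)|<\eta\Big\}>0.$$
Hence $\limsup_nP\{\hat p<(1-2\varepsilon)\nu\}\le(1-\pi)^I$. Let $I\to\infty$. ∎

### 5.4 Proof of Theorem 2

Let $\nu=n^{-1/3-\varepsilon_0}$ with $0\le\varepsilon_0<1/3$, and put
$$K=n\nu,\qquad\sigma=\nu\sqrt K=n^{-3\varepsilon_0/2},\qquad p=s\nu/\theta,\quad s\in[a,b].$$
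Then $h\sim s\nu$. Define $\Gamma_n(s,y)=K^{-1/2}D_p(\max\{r,\lfloor y/\nu\rfloor\})$. Let $\Xi_n,R_n$ be obtained from $\Gamma_n$ as $\Xi,R$ are obtained from $\Gamma$.

**Step 1. The field $(1+y)^3\Gamma_n$ converges weakly to $(1+y)^3\Gamma$ in the supremum norm on $[a,b]\times[0,\infty)$.**

For $m\le x<x'$ we have $g_x-g_{x'}\le(x'-x)(p^2+\alpha)$. Applying (5.6) along $x,2x,4x,\dots,x'$ gives
$$\begin{aligned}\|\Gamma_n(s,y)-\Gamma_n(s',y')\|_d&\le C(|s-s'|^{1/2}+|y-y'|^{1/2}+n^{-c}),\\ \|\Gamma_n(s,y)\|_d&\le C(e^{-cy}+n^{-c}),\end{aligned}$$
with $c$ independent of $d$. Distinct points of the grid $p\in n^{-1}\mathbb Z$, $y\in\nu\mathbb Z$ are at distance at least $n^{-1}$. Take the geometric mean of the two bounds and decrease $c$. The increments between grid points in the strip $i\le y\le i+1$ are then at most $C(e^{-ci}+n^{-c})\,\mathrm{dist}^c$ in $L^d$.

By Lemma 3, the Hölder norm on this part of the grid is $O(e^{-ci}+n^{-c})$ in $L^d$. The oscillation within cells is $O(n^\varepsilon K^{-1/2})$, and $\Gamma_n$ vanishes beyond $O(\ln^2n)$ strips. Summing with the weights $(2+i)^3$ proves asymptotic tightness, with continuous limits.

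We next identify the covariance. For $y>0$, the integral $\int_y^\infty\Gamma_n(s,v)\,dv$ equals, up to $o(1)$ in $L^2$, the centred number of windows of length $\lfloor y/\nu\rfloor$ without an exceedance, multiplied by $\nu K^{-1/2}$.

Two such windows at levels $p,p'$ split into at most three intervals. On each of them only one level is relevant, namely the larger level on the overlap. Removing $m$ points at each junction changes probabilities by $O(m\nu)$. By Lemmas 1 and 6, at lag $w/\nu$ the probability that both windows are empty tends to
$$\exp\{-sy-s'y'+\min(s,s')\,|[0,y]\cap[w,w+y']|\}.$$
Summing the covariances over the lags gives (3.2), since windows more than $m$ apart contribute negligibly.

By the moment bounds, the covariances of $\Gamma_n$ are asymptotically equicontinuous, and their tail integrals are uniformly small. Every subsequential limit therefore has the double integral (3.2), which determines it. Lemma 7 gives the finite-dimensional convergence for $y>0$, and equicontinuity extends it to $y=0$.

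**Step 2. Expansion of the statistic.** All remainders here are uniform in $s\in[a,b]$. By (5.3), (5.7) and (5.8),
$$\hat\lambda=h\{1+\beta(p)h-K^{-1/2}\Xi_n(s)/s+o_P(K^{-1/2})\},\qquad k=n\hat\lambda+O(1).\tag{5.11}$$
Also $n(g_x-p\theta(p))=\sqrt K\sigma s^2c_x(p)$. Use the second bound in (5.7) and $c_r(p)=O(m)$. For fixed $x$, and for $x=r$, we obtain
$$K^{-1/2}\{G(x)-k\}=R_n(s,0)+\sigma s^2c_x(p)+o_P(1)\,(1+\sigma|c_x(p)|).\tag{5.12}$$

Let $x_1$ be fixed, or let $x_1=r$ if $\varepsilon_0>0$. Suppose that $t^*\le x_1$. For $t^*+j\ge r$, relations (5.1), (5.2), (5.4) and (5.11) give
$$\begin{aligned}ng_{t^*+j}&=nhe^{-hj}\{1-h(\kappa(p)+t^*+hj/2)\}+o(\sqrt K),\\ k\mu_j&=nhe^{-hj}\{1+(\hat\lambda/h-1)(1-hj)-h/2\}+o_P(\sqrt K).\end{aligned}$$
For $t^*+j<r$ we have $G(r)\le G(t^*+j)\le k$, so $G(t^*+j)-k\mu_j=O_P(m\sqrt K)$. These indices contribute $O_P(m^3\nu)=o_P(1)$ to (3.1).

Substitute into (3.1) and use Step 1 to replace the sum by an integral. Wherever $t^*\le x_1$,
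$$\widetilde\omega^2=\frac{\sigma^2s^3}{36}+\int_0^\infty e^{-sy}\Big\{R_n(s,y)+\sigma s^2e^{-sy}\big[(\tfrac12-\beta(p))(1-sy)-\kappa(p)-t^*\big]\Big\}^2dy+o_P(1).\tag{5.13}$$

**Step 3. Two properties of $R$.** Let $\mathcal H=L^2((0,\infty),e^{-y}dy)$. We claim that $(R(s,0),R(s,\cdot/s))$ has full support in $\mathbb R\times\mathcal H$.

By (3.2), for each $\lambda>0$ the field $\lambda^{-1/2}\Gamma(\lambda s,y/\lambda)$ has the same law as $\Gamma$. The same holds for $R$, so we may take $s=1$. Differentiating (3.2) gives
$$E\,\Gamma(1,y)\Gamma(1,y')=e^{-\max(y,y')}-(y+y')e^{-y-y'}.$$
This is the covariance of $\mathbf 1\{\mathbf e>y\}-\mathbf e\,e^{-y}$, where $\mathbf e$ is standard exponential. For $a_0\in\mathbb R$ and $\psi\in\mathcal H$ there is a constant $a_1$ such that
$$a_0R(1,0)+\int R(1,y)\psi(y)e^{-y}dy=a_0\Gamma(1,0)+\int\Gamma(1,y)\{\psi(y)e^{-y}+a_1y\}dy.$$
The variance of this functional equals that of $H(\mathbf e)-\mathbf e\,EH(\mathbf e)$, where $H(x)=a_0+\int_0^x\{\psi(y)e^{-y}+a_1y\}dy$. If it vanishes, then $H(x)=a_2x$ for some $a_2$. Thus $a_0=0$ and $\psi(y)=(a_2-a_1y)e^y$, which belongs to $\mathcal H$ only if $\psi=0$. Lemma 4 proves the claim.

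Consequently the events
$$\mathcal E_s=\Big\{R(s,0)<-\sqrt s,\ \int_0^\infty e^{-sy}R(s,y)^2dy<\delta/4\Big\}$$
have a common positive probability. The Gaussian sequence $2^{-i/2}V(2^{-i},2^i\,\cdot)$ is stationary. By (3.2), its cross-covariances at lag $i$ are $O(2^{-i/2})$, so it is ergodic. Therefore, almost surely, $\mathcal E_{2^{-i}}$ occurs for infinitely many $i\ge1$.

**Step 4. Proof of (i) and (ii).** The upper bound in (i) is Lemma 8.

Let $\eta,s_1>0$. By Step 3 there is a finite set $\mathcal S\subset(0,s_1)$ with $P(\bigcup_{s\in\mathcal S}\mathcal E_s)>1-\eta$. These events are open, so for large $n$ the same inequality holds with $R_n$ in place of $R$.

For (i), take $0<\varepsilon_0<\varepsilon$ and $x_1=r$. Then $\sigma r\to0$ and $\sigma c_r(p)\to0$. If $R_n$ satisfies $\mathcal E_s$, then (5.12) gives $t^*\le r$, and (5.13) gives $\widetilde\omega^2\le\delta/4+o_P(1)$. Hence $\liminf_nP\{\hat s\ge n^{-\varepsilon_0}\min\mathcal S\}\ge1-\eta$, which proves (i).

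For (ii), take $\varepsilon_0=0$ and $x_1$ with $\limsup c_{x_1}(p)<\infty$. Choose $s_1$ so small that $s^2c_{x_1}(p)\le\sqrt s/2$ for $s<s_1$ and large $n$. If $R_n$ satisfies $\mathcal E_s$, then $t^*\le x_1$ and
$$\widetilde\omega^2\le s^3/36+(\sqrt\delta/2+Cs^{3/2})^2+o_P(1),$$
with $C$ independent of $s$. For small $s_1$ the right side is below $\delta$. Hence $1/\hat s=O_P(1)$.

For the error bound in (ii), recall that $\hat\theta=n\hat\lambda/N$. By (5.11) it suffices to show that $\sup_{s\le b}|N-np|=O_P(\sqrt K)$. Apply (5.5) to $\eta_t=\mathbf 1\{p\le U_t<p'\}$ with $B=M=m$. By (C2), for every integer $j_0\ge1$,
$$EY^2\le Cm\{j_0(p'-p)+\nu/j_0+m\nu^2\}.$$
Choose $j_0=\lceil\sqrt{\nu/(p'-p)}\rceil$. The increments of $K^{-1/2}(N-np)$ on $0\le s\le b$ then have $L^d$ norm at most $C(|s-s'|^{1/4}+n^{-c})$. Lemma 3, used as in Step 1, gives the required bound.

**Step 5. Proof of (iii).** Take $\varepsilon_0=0$ and $0<a<s_0<b$. Note that $c_0=\infty$ because $\theta<1$, and that $\frac12-\beta(p)\to\frac2\theta-\kappa-\frac32$. For $x$ with $c_x<\infty$, put
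$$\Phi_x(s)=\max\{R(s,0)+s^2c_x,\ -R(s,0)-s^2c_{x-1},\ \Psi_x(s)-\delta\},\qquad M_x=\min_{a\le s\le b}\Phi_x(s).$$

We first show that $P\{M_x=0\}=0$. Regard $\Phi_x(s)$ and $M_x$ as continuous functions of the Gaussian path $\mathbf r=(R(s,0),R(s,\cdot/s))_s$ in $C([a,b];\mathbb R\times\mathcal H)$. Each $\Phi_x(s)$ is convex in $\mathbf r$. It is positive for $s>s_0$. It is almost surely positive at $s=s_0$, since otherwise $R(s_0,\cdot)$ would equal a fixed function. For $s<s_0$ it is negative on a non-empty open subset of $\mathbb R\times\mathcal H$, because $c_x<c_{x-1}$.

Let $\mathcal D$ be a countable dense subset of the Cameron–Martin space. Suppose that $M_x(\mathbf r)=0$, with the minimum attained at some $s<s_0$. By Step 3 and Lemma 4, there is $\mathbf h\in\mathcal D$ such that $\Phi_x(s)$ is negative at $\mathbf r+\mathbf h$. By convexity, $\mathbf r$ belongs to the Borel set
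$$\mathcal A_{\mathbf h}=\{\mathbf r:\ M_x(\mathbf r)=0,\ M_x(\mathbf r+v\mathbf h)<0\text{ for all }0<v\le1\}.$$
The uncountably many translates $\mathcal A_{\mathbf h}+v\mathbf h$, $0\le v\le1$, are disjoint. So one of them is null, and by Lemma 4 all of them are. This proves $P\{M_x=0\}=0$.

By (5.12), each value $x$ with $c_x=\infty$ is, with probability tending to one, not taken by $t^*$ on $[a,b]$. Since $c_x\to-\infty$, we can choose $x_1$ so that $t^*\le x_1$ and $t(s)\le x_1$ throughout $[a,b]$, with probability arbitrarily close to one.

A level is accepted with $t^*=x$ exactly when $G(x)\le k<G(x-1)$ and $\widetilde\omega^2\le\delta$. Let $M_{x,n}$ denote $M_x$ computed from $R_n$. Apply (5.12), (5.13) and Lemma 8. For every $\eta>0$, apart from the exceptional events,
$$\Big\{\min_{x\le x_1}M_{x,n}<-\eta\Big\}\subset\{\hat s\ge a\}\subset\Big\{\min_{x\le x_1}M_{x,n}\le\eta\Big\}.$$
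Step 1 and $P\{M_x=0\}=0$ now give
$$P\{\hat s\ge a\}\to P\{\Psi_{t(s)}(s)\le\delta\text{ for some }s\in[a,b]\}.$$
The limit lies between $P\{\tau>a\}$ and $P\{\tau\ge a\}$. Hence $\hat s\to\tau$ in distribution.

As in Step 4, for small $s$ the event $\mathcal E_s$ implies $\Psi_{t(s)}(s)\le\delta$. So $\tau>0$ almost surely. The function $t(s)$ takes finitely many values near $s_0$. Thus $\tau=s_0$ would force $\Psi_x(s_0)\le\delta$ for some $x$, which is a null event. Finally, for $s<s_0$ full support gives $P\{\tau\ge s\}\ge P\{\Phi_x(s)<0\}>0$. ∎
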